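\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}
\title{\Large Inference in dynamic discrete choice problems\\ when agents are learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard estimators of dynamic discrete choice models presume that agents know the transition law. If agents must learn it, the model is locally misspecified at the rate of sampling error, which is the rate at which inference ordinarily fails.

We prove that in long panels it does not fail. The $K$-stage policy iteration estimators of the utility parameters keep their usual limiting distribution under Bayesian learning, whatever the agents' prior and signals, and even if agents experiment optimally. The transition law may also drift by $n^{-\delta}$ for any $\delta>1/4$, and this threshold is sharp. When drift and breaks do not vanish, a sequential version of these estimators remains $\sqrt n$-normal, with no model of the drift or of beliefs.

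Counterfactuals are not protected in the same way, and their usual confidence intervals can have arbitrarily low coverage. We derive their distribution and the smallest variance that is valid for all Gaussian outside information.

\begin{description}
\item[Keywords:] Dynamic discrete choice, Bayesian learning, rational expectations, misspecification, counterfactuals.
\item[JEL Classification Codes:] C13, C25, C61, D83.
\end{description}
\end{abstract}

\section{Introduction}

This paper studies inference in dynamic discrete choice models whose agents do not know how the state evolves. Two observations lead to this problem. First, the estimators of Rust (1987), Hotz and Miller (1993), Aguirregabiria and Mira (2002), and Pesendorfer and Schmidt-Dengler (2008) impose rational expectations. The agent is supposed to know from the outset a transition law that the researcher can only estimate after seeing the agent's entire history. Assumptions of this kind have long been questioned (Manski, 2004).

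Second, existing theory suggests that the assumption matters. Bugni and Ura (2019) show that a specification error of order $n^{-\delta}$, with $\delta\le 1/2$, generally shifts the limiting distribution of these estimators. The shift is unknown, and it is the same for every number $K$ of policy iterations. In their analysis the vanishing error is an approximation device. Learning produces such an error literally, because an agent who has seen a fraction of the sample holds beliefs that are wrong by order $n^{-1/2}$. One would therefore expect reported confidence intervals to be too short, by an amount that depends on what agents knew and when.

We obtain three results. The first is that this expectation is wrong for the utility parameters. As the number of periods grows, the estimators have exactly the limiting distribution derived under rational expectations. This holds uniformly over priors, public signals, and the number of agents. Belief errors do move the estimator at first order, but the variance that they add is cancelled by their covariance with the researcher's own first-step error. The result survives a drift of order $n^{-\delta}$ in the transition law for every $\delta>1/4$, provided that agents do not outnumber periods. It fails at $\delta=1/4$.

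The second result concerns misspecification that does not vanish. We let the transition parameter follow an arbitrary exogenous process with trends and breaks, whose total variation may even grow with the sample. Agents may have advance information about it. The standard estimators can then be inconsistent. We construct a sequential version that is $\sqrt n$-normal around the structural parameter, and that loses no precision when the environment is stable.

The third result fixes the true transition parameter, does not require the agents' prior to be correct, and allows many markets that learn separately. It confirms the invariance for utility parameters and gives the distribution of any smooth counterfactual. That distribution generally depends on the agents' information, and we find its worst-case variance in closed form. One consequence is that a researcher who knows the true transition law can obtain less precise estimates of preferences by using it.

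Two technical steps drive the analysis. The agent's problem has her posterior as a state variable and is generally intractable. We show that her choice probabilities are those of the standard model at her posterior mean, up to an error of the order of her posterior variance. For a single agent with exogenous signals in a stable environment, the bound is uniform in the discount factor. This matters when, as in Rust (1987), the discount factor is $0.9999$. We then show that the estimator is asymptotically a martingale in the \emph{agents'} filtration, although the researcher does not observe that filtration.

The paper is related to several literatures. Armstrong and Koles\'ar (2021) and Bonhomme and Weidner (2022) obtain valid inference under local misspecification given a bound on its size. Christensen and Connault (2023) and Chen (2025) bound the effects of misspecified unobservables in dynamic models. For the misspecification studied here, intervals for preferences need no widening. An, Hu, and Xiao (2021) identify subjective beliefs from choices under additional restrictions, whereas we never estimate beliefs. Euler equation methods (Hansen and Singleton, 1982; Kalouptsidi, Scott, and Souza-Rodrigues, 2021) also avoid modeling information by using the orthogonality of forecast errors, and we borrow this idea. In discrete choice they use finite dependence and choice probabilities estimated for each market and date. We need neither, and our results apply to the time series of one agent.

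The closest antecedent of the invariance that we know is Bossaerts (1995), who shows that learning distorts some tests of market efficiency and can leave others unchanged; see also Lewellen and Shanken (2002). The variance identity behind the cancellation is that of the recursive residuals of Brown, Durbin, and Evans (1975). Hutter (2002) proves that Bayes-optimal policies are asymptotically optimal in ergodic decision processes, and Cogley and Sargent (2008) compare Bayesian and certainty-equivalent behavior numerically. We are not aware of earlier distribution theory for the standard dynamic discrete choice estimators when agents are learning.

Section \ref{sec:setup} presents the model and the true behavior. Section \ref{sec:general} states a general limit theorem, and Section \ref{sec:app} gives the three results. Section \ref{sec:example} works through an example and Section \ref{sec:concl} concludes. Proofs are in the appendix.

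Throughout, $|\cdot|$ is the Euclidean norm, $\Delta z_t\equiv z_{t+1}-z_t$, $\preceq$ is the positive semidefinite order, and ``smooth'' means infinitely differentiable. Positive constants $c,C$ may change from line to line. They do not depend on the sample size or the signals, nor on the prior except in Section \ref{sec:fixed}.

\section{Setup}\label{sec:setup}

\subsection{The econometric model}

An agent in state $x\in X$ chooses $a\in A$, where $X$ and $A$ are finite. She receives $u_\alpha(x,a)+\epsilon(a)$ and moves to $x'$ with probability $f_\theta(x'|x,a)$. The shocks $\epsilon$ are i.i.d.\ over time with a known distribution. The parameter $\eta=(\alpha,\theta)$ lies in a compact convex set $\Theta=\Theta_\alpha\times\Theta_f$ with nonempty interior. The known discount factor $\beta<1$ lies in a compact set $\mathcal B\subseteq[0,1]$. Let $\mathcal S(q)\equiv E\max_a\{q(a)+\epsilon(a)\}$.

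\begin{assumption}\label{a:model}
(a) $\epsilon$ has a positive density and a finite mean, and $\mathcal S$ is smooth.
(b) $u_\alpha$ and $f_\theta$ are smooth on a neighborhood of $\Theta$. The set of triples $y=(x,a,x')$ with $f_\theta(x'|x,a)>0$ does not depend on $\theta$, and every state can be reached from every other.
\end{assumption}

This covers logit and probit shocks. Let $V_\eta$ be the integrated value function, fix a state $x^0$, and define normalized choice values and conditional choice probabilities (CCPs) by
\[
Q_\eta(x,a)\equiv u_\alpha(x,a)+\beta\sum_{x'}f_\theta(x'|x,a)\{V_\eta(x')-V_\eta(x^0)\},\qquad
P_\eta(\cdot|x)\equiv\nabla\mathcal S(Q_\eta(x,\cdot)).
\]

\begin{lemma}\label{l:smooth}
Under Assumption \ref{a:model}, $Q_\eta$ and $P_\eta$ extend to smooth functions of $(\eta,\beta)\in\Theta\times[0,1]$, and $P_\eta\ge c$.
\end{lemma}

\begin{assumption}\label{a:id}
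For each $\beta\in\mathcal B$, the maps $\theta\mapsto f_\theta$ and $\eta\mapsto(P_\eta,f_\theta)$ are injective, with derivatives of full column rank.
\end{assumption}

By compactness, the inverses of these maps are Lipschitz uniformly in $\beta$. For a distribution $m$ on $X$, let $\Pi(m,\eta)$ be the distribution $m(x)P_\eta(a|x)f_\theta(x'|x,a)$ of $y$. Let $m_\eta$ be the stationary distribution of the state and $\Pi_\eta\equiv\Pi(m_\eta,\eta)$.

The researcher observes $y_{it}=(x_{it},a_{it},x_{i,t+1})$ for $i\le N$ and $1\le t\le T$. She forms the empirical distribution $\hat\Pi$ of these $n=NT$ triples and reports $\hat\alpha=G(\hat\Pi)$. The influence function $\psi_\eta(y)$ is the derivative of $G$ at $\Pi_\eta$ with respect to the probability of $y$, centered under $\Pi_\eta$. Its variance $\Sigma_\eta$ under $\Pi_\eta$ is the usual asymptotic variance, including the first-step correction.

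\begin{assumption}\label{a:est}
$G$ is smooth, jointly with $\beta$, near $\{(\Pi_\eta,\beta):\eta\in\Theta,\beta\in\mathcal B\}$. For all $\eta\in\Theta$ and $\beta\in\mathcal B$, $G(\Pi(m,\eta))=\alpha$ whenever $|m-m_\eta|\le c$, and $\Sigma_\eta$ is nonsingular.
\end{assumption}

\begin{remark}
Assumption \ref{a:est} describes the $K$-stage pseudo-likelihood ($K$-ML) and minimum distance ($K$-MD) estimators for every $K$. Impose the identification and rank conditions of Bugni and Ura (2019) for each $\beta\in\mathcal B$, on an optimization set that contains $\Theta$ in its interior. Let the policy mapping, preliminary estimators, and weight matrix be smooth. At $\Pi(m,\eta)$ the preliminary estimators return $(\theta,P_\eta)$. Each stage then has the unique maximizer $\alpha$, with nonsingular Hessian, and returns $P_\eta$ again. Smoothness of $G$ follows by induction and the implicit function theorem. The same argument covers the nested fixed point estimator.
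\end{remark}

\subsection{Misspecification due to learning}

Utility is correctly specified, with true value $\alpha^*$. Transitions at date $t$ are governed by a parameter $\vartheta_t\in\Theta_f$ that agents need not know. The leading case is a constant path $\vartheta=(\vartheta_t)$. The economy starts at date $1-|X|$, so a researcher who observes it from the start discards $|X|$ periods. The public history $\F_t$ consists of the initial information, all states and signals up to $t$, and all actions before $t$. Let $\G_t$ be generated by $\F_t$ and $\vartheta$. All signals take values in standard Borel spaces.

\begin{assumption}\label{a:dgp}
Agents know $\alpha^*$ and the following structure.
\begin{enumerate}[(a)]
\item The path $\vartheta$, the initial states, and the initial information have an arbitrary joint distribution, subject to $\sum_t|\Delta\vartheta_t|\le\rho$ for a nonrandom $\rho\ge0$.
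\item Given $\G_t$, the shocks $\epsilon_{it}$ are independent copies of $\epsilon$. The action $a_{it}$ is a function of the public history and $\epsilon_{it}$. The states $x_{i,t+1}$ are then drawn independently from $f_{\vartheta_t}(\cdot|x_{it},a_{it})$.
\item Finally, a public signal is drawn from an arbitrary distribution that may depend on $\vartheta$ and on everything that is public so far.
\end{enumerate}
\end{assumption}

The researcher knows neither the prior nor the signals. Rational expectations is the case of a degenerate prior and $\rho=0$. Let $b_t\equiv E[\vartheta_t|\F_t]$ be the posterior mean. When $\alpha=\alpha^*$ we index objects by $\theta$ alone, as in $P_\theta$ and $m_\theta$. Fix $\bar\beta\in(0,1)$.

\begin{assumption}\label{a:beh}
One of the following holds.
\begin{enumerate}[(a)]
\item At date $t$, agents use the rule that is optimal in the model with parameter $(\alpha^*,b_t)$.
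\item $\beta\le\bar\beta$, and each agent maximizes her expected discounted payoff after every history, given the strategies of the others.
\item $N=1$, $\rho=0$, the distribution of each signal depends only on $\vartheta$ and earlier signals, and the agent maximizes her expected discounted payoff after every history.
\end{enumerate}
\end{assumption}

Case (a) is the anticipated utility of Kreps (1998). In cases (b) and (c), agents take account of what their actions will teach them. Case (b) covers any equilibrium of the resulting game of experimentation, and case (c) allows $\beta$ to approach one at any rate. Let $p_{it}$ be the distribution of $a_{it}$ given $\F_t$, and
\[
e_t\equiv E\Big[\,|\vartheta_t-b_t|^2+\sum_{k\ge0}\bar\beta^k|\Delta\vartheta_{t+k}|\ \Big|\ \F_t\Big].
\]

\begin{lemma}[Certainty equivalence]\label{l:ce}
Under Assumptions \ref{a:model}, \ref{a:dgp}, and \ref{a:beh},
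\[
|p_{it}-P_{b_t}(\cdot|x_{it})|\le Ce_t\qquad\text{and}\qquad\min_ap_{it}(a)\ge c .
\]
\end{lemma}

\section{General result}\label{sec:general}

All limits are taken as $T\to\infty$. Unless stated otherwise, $N$, $\rho$, $\beta$, $\alpha^*$, the prior, the signals, and the strategies may change with $T$. The conclusions are therefore uniform over these objects.

Differentiating $G(\Pi(m,\eta))=\alpha$ in $m$ gives the first identity below. Differentiating $G(\Pi_\eta)=\alpha$ and $E_{\Pi_\eta}\psi_\eta=0$ in $\eta$ gives the second:
\begin{equation}\label{eq:orth}
E_{\Pi_\eta}[\psi_\eta(y)|x]=0,\qquad
E_{\Pi_\eta}\Big[\frac{\partial\{\alpha+\psi_\eta(y)\}}{\partial\eta'}\Big]=0 .
\end{equation}
The second is the familiar local robustness of influence functions (Chernozhukov et al., 2022). Our general result evaluates the influence function along any slowly moving sequence that tracks the true parameter.

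\begin{theorem}[General result]\label{t:general}
Suppose Assumptions \ref{a:model}--\ref{a:beh} hold. Let $\tilde\eta_t=(\tilde\alpha_t,\tilde\theta_t)\in\Theta$ be $\G_t$-measurable, and set
\[
r\equiv\sum_{t=1}^{T+1}E\big[|b_t-\vartheta_t|^2+|\tilde\eta_t-(\alpha^*,\vartheta_t)|^2\big].
\]
If
\begin{equation}\label{eq:cond}
\Big(\sqrt{N/T}+N/T\Big)r\to0\qquad\text{and}\qquad
\sqrt{N/T}\,\Big(\rho+\sum_{t=1}^TE|\Delta\tilde\eta_t|\Big)\to0,
\end{equation}
then
\[
\frac1{\sqrt n}\sum_{i,t}\Sigma_{\tilde\eta_t}^{-1/2}\{\tilde\alpha_t+\psi_{\tilde\eta_t}(y_{it})-\alpha^*\}\dto\mathcal N(0,I).
\]
\end{theorem}

Beliefs enter the conditions only through their mean squared error. A posterior mean has smaller mean squared error than any forecast based on past transitions. To verify the conditions it is thus enough to exhibit one good forecast, and nothing needs to be known about the signals.

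\section{Applications of the general result}\label{sec:app}

\subsection{$K$-ML and $K$-MD estimators}

Let $\hat\Sigma$ be any function of $(\hat\Pi,\beta)$ that is continuous near the model and equals $\Sigma_\eta$ at $\Pi_\eta$. The usual variance estimators have this form.

\begin{theorem}[Invariance to learning]\label{t:inv}
Suppose Assumptions \ref{a:model}--\ref{a:beh} hold and $(\sqrt n+N)\rho^2\to0$. Then $\hat\Sigma-\Sigma_{(\alpha^*,\vartheta_1)}=o_p(1)$ and
\[
\sqrt n\,\hat\Sigma^{-1/2}(\hat\alpha-\alpha^*)\dto\mathcal N(0,I).
\]
\end{theorem}

With a constant transition law, there is no restriction on $N$. With $N\le T$, the condition reads $\rho=o(n^{-1/4})$. It allows beliefs to be wrong throughout the sample by $n^{-1/3}$, a rate at which a generic specification error dominates the estimator. Section \ref{sec:example} shows that the conclusion fails at $\rho=n^{-1/4}$.

To see why the theorem holds, let $\theta$ be the mean of an exogenous i.i.d.\ variable. Under rational expectations, choices reflect $\theta$ while the researcher uses $\hat\theta$, so the first step contributes $\hat\theta-\theta$. Under learning it contributes $\hat\theta-T^{-1}\sum_tb_t$. Both are averages of the agent's one-step forecast errors, which are serially uncorrelated and eventually have the same variance. For an agent who uses the running mean, the standardized limits are $W(1)$ and $W(1)-\int_0^1W(v)v^{-1}dv$, with $W$ a Brownian motion. Both are standard normal.

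Probabilities in Theorem \ref{t:inv} average over $\vartheta$, as is natural when priors and signals are unrestricted. Section \ref{sec:fixed} gives a version at each fixed parameter value.

\subsection{Misspecification that does not vanish}

We now let the transition law move by a non-negligible amount. For $1\le\ell<t$, let $\hat\Pi_{t,\ell}$ be the empirical distribution over dates $t-\ell,\dots,t-1$, and let $\hat m_{t,\ell}$ be its marginal on $x$. The sequential estimator is defined as follows.

\begin{itemize}
\item Stage 1. Let
\[
C_{t,\ell}\equiv\{\eta\in\Theta:|\hat\Pi_{t,\ell}-\Pi(\hat m_{t,\ell},\eta)|\le2\ell^{-1/2}\log T\}.
\]
Take the largest $J\in\{0,\dots,t-1\}$ for which $\Theta\cap C_{t,1}\cap\dots\cap C_{t,J}$ is nonempty, and let $\bar\eta_t$ be its lexicographically smallest point. Let $\tilde\eta_t$ be the average of $\bar\eta_{t-w+1},\dots,\bar\eta_t$, where $w=\lceil T^{1/4}\rceil$ and $\bar\eta_j=\bar\eta_1$ for $j<1$.
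\item Stage 2. With $W_t\equiv\Sigma_{\tilde\eta_t}^{-1/2}$ and $\bar W\equiv T^{-1}\sum_tW_t$, compute
\[
\hat\alpha^{S}\equiv(n\bar W)^{-1}\sum_{i,t}W_t\{\tilde\alpha_t+\psi_{\tilde\eta_t}(y_{it})\}.
\]
\end{itemize}

Stage 1 selects a window in the manner of Lepski (1990). Its tracking rate is the one known for forecasting under bounded total variation (Baby and Wang, 2019). The weighting in Stage 2 follows Luedtke and van der Laan (2016).

\begin{theorem}[Drift and breaks]\label{t:global}
Suppose Assumptions \ref{a:model}--\ref{a:beh} hold, $N$ is fixed, and $\rho=o(T^{1/4}/\log^3T)$. Then
\[
\sqrt n\,\bar W(\hat\alpha^{S}-\alpha^*)\dto\mathcal N(0,I).
\]
The eigenvalues of $\bar W$ lie in $[c,C]$. If $\rho\to0$, then $\bar W^{-2}-\Sigma_{(\alpha^*,\vartheta_1)}=o_p(1)$.
\end{theorem}

The theorem allows a growing number of large breaks at unknown dates. Agents may foresee each break, be told of it when it occurs, or infer it gradually. In all these cases the estimand is the structural parameter $\alpha^*$.

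\subsection{Fixed transition laws and counterfactuals}\label{sec:fixed}

In this subsection, $\alpha^*$, $\beta$, and an interior point $\theta^*\in\Theta_f$ are fixed. Assumption \ref{a:dgp} describes what agents believe, and all probability statements are made under $\vartheta_t\equiv\theta^*$.

\begin{assumption}\label{a:fixed}
(a) $\rho=0$, initial states are nonrandom, and the agents' prior has a fixed, positive, Lipschitz density on $\Theta_f$.
(b) Outside information consists of independent signals $\mathcal N((\Lambda_t-\Lambda_{t-1})\theta,\Lambda_t-\Lambda_{t-1})$, where the nonrandom matrices $0=\Lambda_0\preceq\Lambda_1\preceq\cdots$ may depend on the sample size.
(c) The researcher pools $M$ independent copies of this market, so that $n=MNT$, and $M\log^2T/T\to0$.
\end{assumption}

The matrix $\Lambda_t$ is the precision of the outside information available at $t$. With $\Lambda_t=0$, agents learn only from their own market. With $N=1$ as well, each agent learns only from her own experience.

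Let $\gamma(\eta)$ be a smooth quantity, such as $\alpha$, a counterfactual CCP, or a welfare change. Let $\hat\gamma=G(\hat\Pi)$, where $G$ satisfies Assumption \ref{a:est} with $\gamma(\eta)$ in place of $\alpha$. Its influence function $\psi$ at $\eta^*=(\alpha^*,\theta^*)$ has variance $\Sigma$, which may now be singular. With derivatives at $\eta^*$ and expectations under $\Pi_{\eta^*}$, define
\[
s(y)\equiv\frac{\partial\log f_\theta(x'|x,a)}{\partial\theta},\quad
\I\equiv E[ss'],\quad
\Gamma\equiv\frac{\partial\gamma}{\partial\theta'},\quad
D\equiv E\Big[\psi(y)\frac{\partial\log P_\eta(a|x)}{\partial\theta'}\Big].
\]
Thus $\Gamma$ is the sensitivity of the target to the transition law, and $D$ is the sensitivity of the estimator to beliefs. Let
\[
H_t\equiv\Lambda_t+Nt\,\I,\qquad\Xi_n\equiv\frac NT\sum_{t=1}^TtH_t^{-1}.
\]
Since $0\preceq\Xi_n\preceq\I^{-1}$, this matrix always converges along a subsequence. Without outside information it equals $\I^{-1}$.

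\begin{theorem}[Counterfactuals]\label{t:fixed}
Suppose Assumptions \ref{a:model}--\ref{a:fixed} hold and $\Xi_n\to\Xi$.
\begin{enumerate}[(a)]
\item The average $\bar b$ of $b_t$ over markets and dates satisfies $\sqrt n(\bar b-\theta^*)\dto\mathcal N(0,2\Xi)$, and
\[
\sqrt n(\hat\gamma-\gamma(\eta^*))\dto\mathcal N(0,\ \Sigma+D\Xi\Gamma'+\Gamma\Xi D').
\]
In particular, the limit is $\mathcal N(0,\Sigma)$ when $\gamma=\alpha$.
\item Let $\gamma$ be scalar. The limiting variance is the same for all $(\Lambda_t)$ if and only if $D=0$ or $\Gamma=0$. Its maximum over $(\Lambda_t)$ is attained and equals
\[
\bar\sigma^2\equiv\Sigma+D\I^{-1}\Gamma'+\sqrt{(D\I^{-1}D')(\Gamma\I^{-1}\Gamma')} .
\]
\end{enumerate}
\end{theorem}

Every term in $\bar\sigma^2$ is consistently estimated from the fitted rational expectations model. Using $\bar\sigma^2$ in place of $\Sigma$ gives an interval that is valid whatever $(\Lambda_t)$ is, and no smaller constant does so.

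\begin{remark}\label{r:oracle}
Suppose the researcher knows $\theta^*$ and uses it in place of the first step. Her influence function depends only on $(x,a)$; call its variance $\Sigma_0$. The proof of part (a) uses only $G(\Pi(m,\eta^*))=\gamma(\eta^*)$, with $\Gamma$ read as $D+E[\psi s']$. Here this gives $\Gamma=D$. If agents have no outside information, her variance is therefore $\Sigma_0+2D\I^{-1}D'$. Estimating $\theta$ by maximum likelihood from the sample transitions gives the influence function $\psi-D\I^{-1}s$ and the variance $\Sigma_0+D\I^{-1}D'$. Using the true transition law doubles the term it was meant to remove.
\end{remark}

\section{An example}\label{sec:example}

Let $X=A=\{0,1\}$, with logit shocks and $u_\alpha(x,a)=\lambda x-\alpha a$ for a known $\lambda>0$. The next state is $1$ with probability $1/2$ after $a=0$, and with probability $\theta\in[1/4,3/4]$ after $a=1$. Thus action $1$ is an investment of uncertain effectiveness. Fix $\beta>0$ and put $\kappa\equiv\beta\lambda$. Since $V_\eta(1)-V_\eta(0)=\lambda$, the log odds of investing are $\kappa(\theta-1/2)-\alpha$. The maximum likelihood estimator is
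\[
\hat\alpha=\kappa(\hat\theta-1/2)-\log\{\bar a/(1-\bar a)\},
\]
where $\bar a$ is the frequency of investment and $\hat\theta$ is its success rate. Take $\alpha^*=0$ and $\theta^*=1/2$. Then $\I=2$, $D=-\kappa$, and $\Sigma=4+\kappa^2/2$.

Consider first one agent who solves this bandit problem optimally, without outside information. Her belief errors add a term of variance $\kappa^2$ to $\sqrt n\,\hat\alpha$. Its covariance with the first-step error is $-\kappa^2/2$, so the total variance remains $4+\kappa^2/2$. A researcher who uses $\theta^*$ reports the variance $4$ and has the variance $4+\kappa^2$.

Next, let $\gamma$ be the investment rate that would prevail if the agent were told $\theta$. Its estimator is $\bar a$, with $\Sigma=1/4$ and $D=\Gamma=\kappa/4$. The true variance is $1+\kappa^2/4$ times the reported one. A nominal $95\%$ interval has limiting coverage of $62\%$ at $\kappa=4$, and coverage tends to zero as $\kappa$ grows.

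Finally, let $\vartheta_t$ equal $1/2+\rho/2$ in the first half of the sample and $1/2-\rho/2$ afterwards, and let the agent know this. The pairs $(a_t,x_{t+1})$ are independent over $t$, and the investment probabilities in the two halves are $\{1\pm\tanh(\kappa\rho/4)\}/2$. Hence $\bar a$ is centered at $1/2$, $\hat\theta$ at $1/2+(\rho/2)\tanh(\kappa\rho/4)$, and $\hat\alpha$ at $(\kappa\rho/2)\tanh(\kappa\rho/4)$. For $\rho=n^{-1/4}$, the Lindeberg theorem and the delta method give
\[
\sqrt n(\hat\alpha-\alpha^*)\dto\mathcal N(\kappa^2/8,\ 4+\kappa^2/2).
\]
The exponent $1/4$ in Theorem \ref{t:inv} is therefore sharp. For fixed $\rho>0$, $\hat\alpha$ is inconsistent, while $\hat\alpha^S$ is $\sqrt n$-normal by Theorem \ref{t:global}.

\section{Conclusion}\label{sec:concl}

Learning about the transition law is a specification error of the same order as sampling error. In long panels it nevertheless leaves standard inference on preferences intact, provided that agents are Bayesian and the transition law is estimated from the sample they observed. A sequential estimator extends this protection to environments with drift and breaks. Counterfactuals generally need larger standard errors, which can be computed from the fitted model.

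The results require a growing number of periods, finitely many states, and information that is shared within a market. They do not address errors in the utility function, to which the analysis of Bugni and Ura (2019) continues to apply.

\appendix
\section{Appendix}

\subsection{Additional notation}

Unmarked sums run over $i\le N$ and $1\le t\le T$. We write $O(\cdot)$ for pathwise bounds and $O_{L^1}(\cdot)$ for bounds on the expected norm. Let $F_\theta$ be the transition matrix of the state under $(P_\theta,f_\theta)$, and $m_\theta k\equiv\sum_xm_\theta(x)k(x)$. Define the bounded variable
\[
d_t\equiv|b_t-\vartheta_t|+|\Delta b_t|+e_t .
\]
Given $\G_t$, the $y_{it}$ are independent over $i$, with distribution $p_{it}(a)f_{\vartheta_t}(x'|x_{it},a)$. By Lemma \ref{l:ce}, this is within $O(d_t)$ of the conditional distribution that the model assigns at $b_t$, and also at $\vartheta_t$. Since $\Theta_f$ is bounded, $\sum_t|\Delta\vartheta_t|^2\le C\min\{\rho,\rho^2\}$. With $r_b\equiv\sum_{t=1}^{T+1}E|b_t-\vartheta_t|^2$, the triangle and Jensen inequalities give
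\begin{equation}\label{eq:budget}
\sum_tEe_t\le C(r_b+\rho),\qquad\sum_tEd_t^2\le C(r_b+\min\{\rho,\rho^2\}).
\end{equation}
The auxiliary Lemmas \ref{l:avg}--\ref{l:post} are stated and proved in Section \ref{sec:lemmas}.

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{t:general}]
Fix a unit vector $v$ and let $\phi_\eta(y)\equiv v'\Sigma_\eta^{-1/2}\{\alpha+\psi_\eta(y)-\alpha^*\}$. Put $z_t\equiv\tilde\eta_t-(\alpha^*,b_t)$ and $\bar r\equiv r+\min\{\rho,\rho^2\}$. By \eqref{eq:cond} and \eqref{eq:budget},
\begin{equation}\label{eq:small}
\begin{gathered}
\sum_{t\le T+1}E|z_t|^2+\sum_tEd_t^2\le C\bar r,\\
N\bar r+N\sum_tEe_t=o(\sqrt n),\qquad N^2\bar r=o(n),\qquad\bar r=o(T).
\end{gathered}
\end{equation}

\underline{Part 1.} We show that $\sum_{i,t}(\phi_{\tilde\eta_t}-\phi_{b_t})(y_{it})=o_p(\sqrt n)$. After centering each term given $\G_t$, the sum has variance at most $CN\bar r=o(n)$. The conditional mean of each term is
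\[
k_{b_t}(x_{it})z_t+O(|z_t|^2+d_t|z_t|),\qquad
k_\theta(x)\equiv E_{\Pi_\theta}\big[\partial\phi_\eta(y)/\partial\eta'\big|_{\eta=(\alpha^*,\theta)}\ \big|\ x\big].
\]
By \eqref{eq:orth}, $m_\theta k_\theta=0$. Lemma \ref{l:avg}(a) and \eqref{eq:small} show that these conditional means sum to $\sum_{i,t}h_t(x_{i,t+1})\Delta z_t+o_p(\sqrt n)$, where $h_t$ is bounded and $\F_t$-measurable.

Now $\Delta z_t=\Delta\tilde\eta_t-(0,\Delta b_t)$, and the contribution of $\Delta\tilde\eta_t$ is $o_p(\sqrt n)$ by \eqref{eq:cond}. It remains to bound $\sum_tX_t$, where $X_t\equiv\sum_ig_t(x_{i,t+1})\Delta b_t$ and $g_t$ is the $\theta$-block of $h_t$. As $g_t(x_{i,t+1})$ is $\F_{t+1}$-measurable,
\begin{align*}
E[g_t(x_{i,t+1})\Delta b_t|\F_t]
&=E[g_t(x_{i,t+1})(\vartheta_{t+1}-b_t)|\F_t]\\
&=E\big[E[g_t(x_{i,t+1})|\G_t](\vartheta_t-b_t)\,\big|\,\F_t\big]+O(e_t).
\end{align*}
The inner expectation is an $\F_t$-measurable quantity plus $O(|\vartheta_t-b_t|)$, and $E[\vartheta_t-b_t|\F_t]=0$. Hence $E[X_t|\F_t]=O(Ne_t)$, and these terms sum to $o_p(\sqrt n)$. The martingale $\sum_t(X_t-E[X_t|\F_t])$ has variance at most $CN^2\sum_tEd_t^2=o(n)$.

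\underline{Part 2.} Let $Y_t\equiv n^{-1/2}\sum_i\phi_{b_t}(y_{it})$, which is $\F_{t+1}$-measurable. By Lemma \ref{l:ce}, the first identity in \eqref{eq:orth}, and an expansion of $f_{\vartheta_t}$ around $b_t$,
\[
E[\phi_{b_t}(y_{it})|\G_t]=\omega_{it}'(\vartheta_t-b_t)+O(|\vartheta_t-b_t|^2+e_t),
\]
with $\omega_{it}$ bounded and $\F_t$-measurable. Therefore
\[
E[Y_t|\F_t]=O(Ne_t/\sqrt n),\qquad E[Y_t|\G_t]=O(Nd_t/\sqrt n).
\]
Define $Y_t^F\equiv Y_t-E[Y_t|\F_t]$ and $Y_t^G\equiv Y_t-E[Y_t|\G_t]$. By \eqref{eq:small},
\begin{equation}\label{eq:FG}
\sum_tY_t=\sum_tY_t^F+o_p(1),\qquad\sum_tE(Y_t^F-Y_t^G)^2\le CN^2\bar r/n\to0 .
\end{equation}

\underline{Part 3.} Let $\sigma_\theta^2(x)\equiv E_{\Pi_\theta}[\phi_\theta^2|x]$, so that $m_\theta\sigma^2_\theta=1$. By conditional independence and Lemma \ref{l:avg}(a) with $z_t=1$,
\[
\sum_tE[(Y_t^G)^2|\G_t]=\frac1n\sum_{i,t}\{\sigma_{b_t}^2(x_{it})+O(d_t)\}
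=1+O_{L^1}\big(T^{-1/2}+\sqrt{\bar r/T}\big).
\]
Also $E(Y_t^G)^4\le CN^2/n^2=C/T^2$. Thus $E\max_t(Y_t^G)^4\le C/T$, and $\sum_t(Y_t^G)^2$ differs from the last display by a martingale of variance at most $C/T$. By \eqref{eq:FG}, $E\max_t(Y_t^F)^2\to0$ and $\sum_t(Y_t^F)^2\to1$ in probability. Theorem \ref{t:clt}(a) gives $\sum_tY_t^F\dto\mathcal N(0,1)$, and the Cram\'er--Wold device completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:inv}]
\underline{Part 1.} Let $\nu(x,a)$ and $\nu(y)$ count observations before date $t$, including the initial periods. The difference $\nu(y)-\nu(x,a)f_{\vartheta_t}(x'|x,a)$ is a martingale of variance at most $CNt$ plus $O(Nt\rho)$. By Lemma \ref{l:visit}, $\min\nu(x,a)\ge cNt$ except with probability $Ce^{-cNt}$. By Assumption \ref{a:id}, the value of $\theta$ for which $f_\theta$ is closest to the frequencies $\nu(y)/\nu(x,a)$ estimates $\vartheta_t$ with mean squared error at most $C\{(Nt)^{-1}+\rho^2\}$. The posterior mean does at least as well, so
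\begin{equation}\label{eq:rate}
E|b_t-\vartheta_t|^2\le C\{(Nt)^{-1}+\rho^2\},\qquad Ed_t\le C\{(Nt)^{-1/2}+\rho\}.
\end{equation}
Apply Theorem \ref{t:general} with $\tilde\eta_t=\eta\equiv(\alpha^*,\vartheta_1)$ for all $t$. Then $r\le C(N^{-1}\log T+T\rho^2)$ and \eqref{eq:cond} holds. Hence $n^{-1/2}\sum_{i,t}\Sigma_\eta^{-1/2}\psi_\eta(y_{it})\dto\mathcal N(0,I)$.

\underline{Part 2.} Let $\hat m$ be the marginal of $\hat\Pi$ on $x$, and $\tilde\Pi\equiv\Pi(\hat m,\eta)$. Centering the indicators $1[y_{it}=y]$ given $\G_t$ and using \eqref{eq:rate} gives the first bound below. Lemma \ref{l:avg}(b) with $z_t=1$ gives the second:
\[
\hat\Pi-\tilde\Pi=O_{L^1}(n^{-1/2}+\rho),\qquad\hat m-m_\eta=O_{L^1}(n^{-1/2}+\rho+T^{-1}).
\]
With probability approaching one, $G(\tilde\Pi)=\alpha^*$. Also $E_{\tilde\Pi}\psi_\eta=0$ by \eqref{eq:orth}. Expanding $G$ around $\tilde\Pi$ yields
\begin{equation}\label{eq:delta}
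\hat\alpha-\alpha^*=\frac1n\sum_{i,t}\psi_\eta(y_{it})+O_p\big(|\hat\Pi-\tilde\Pi|\,(|\hat\Pi-\tilde\Pi|+|\hat m-m_\eta|)\big).
\end{equation}
The remainder is $o_p(n^{-1/2})$, because $\sqrt n\rho^2\to0$ and $\rho\sqrt{N/T}\to0$. Finally, $\hat\Pi-\Pi_\eta=o_p(1)$ and compactness give $\hat\Sigma-\Sigma_\eta=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:global}]
Write $\eta_t^*\equiv(\alpha^*,\vartheta_t)$, $\rho_1\equiv\max\{\rho,1\}$, $\omega\equiv(\rho_1/T)^{1/3}\log T$, and $\varrho_T\equiv T\omega^2$. The hypothesis on $\rho$ implies $\varrho_T=o(\sqrt T)$. In this proof, sums of estimation errors run up to $T+1$.

\underline{Part 1.} By the Azuma--Hoeffding inequality, Lemma \ref{l:visit}, and a union bound, the following hold for all windows, outside an event of probability $o(T^{-2})$. First, the window average of the vector of indicators $1[y_{ij}=y]$, centered given $\G_j$, has norm at most $\ell^{-1/2}\log T$. The same is true when the centering is given $\G_j$ and the actions at $j$. Second, if $\ell\ge\log^2T$, every pair $(x,a)$ has frequency at least $c$. The exceptional event contributes $o(1)$ to the expectations below.

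Split the dates greedily into at most $1+\rho/\omega$ intervals, on each of which $\vartheta$ varies by at most $\omega$. Let $\tau_t$ be the number of dates that precede $t$ in its interval. Then $\sum_t(1+\tau_t)^{-1}\le C(1+\rho/\omega)\log T$. Let $d_t^*\equiv\max_{\ell<t}\ell^{-1}\sum_{j=t-\ell}^{t-1}d_j$, with $d_1^*=0$. For $\ell\le\tau_t$,
\[
|\hat\Pi_{t,\ell}-\Pi(\hat m_{t,\ell},\eta_t^*)|\le\ell^{-1/2}\log T+C_1(\omega+d_t^*).
\]
Hence $\eta_t^*\in C_{t,\ell}$ for every
\[
\ell\le J^*\equiv\min\big\{\tau_t,\ \lfloor\log^2T/\{C_1(\omega+d_t^*)\}^2\rfloor\big\},
\]
and so $J\ge J^*$. If $J^*\ge\log^2T$, both $\bar\eta_t$ and $\eta_t^*$ lie in $C_{t,J^*}$, and Assumption \ref{a:id} gives the first inequality in
\[
|\bar\eta_t-\eta_t^*|^2\le\frac{C\log^2T}{1+J^*}\le C\Big\{\frac{\log^2T}{1+\tau_t}+\omega^2+(d_t^*)^2\Big\}.
\]
If $J^*<\log^2T$, that inequality holds because $\Theta$ is bounded. The Hardy--Littlewood maximal inequality gives $\sum_t(d_t^*)^2\le C\sum_td_t^2$. Therefore
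\begin{equation}\label{eq:track}
\sum_tE|\bar\eta_t-\eta_t^*|^2\le C\varrho_T+C\sum_tEd_t^2 .
\end{equation}

\underline{Part 2.} Repeat Part 1 for $\theta$ alone, replacing $\Pi(\hat m_{t,\ell},\eta)$ by the window frequency of $(x,a)$ times $f_\theta(x'|x,a)$. The CCPs no longer enter, so $d_t^*$ is absent. This produces $\F_t$-measurable forecasts of $\vartheta_t$ with total mean squared error at most $C\varrho_T$. Hence $r_b\le C\varrho_T$. By \eqref{eq:budget} and $\rho\le\varrho_T$, the right side of \eqref{eq:track} is at most $C\varrho_T$.

\underline{Part 3.} By Jensen's inequality and the bound on the variation of $\vartheta$,
\[
\sum_tE|\tilde\eta_t-\eta_t^*|^2\le C(\varrho_T+w+w\rho)=o(\sqrt T).
\]
Since $\Delta\tilde\eta_t=(\bar\eta_{t+1}-\bar\eta_{t+1-w})/w$, the Cauchy--Schwarz inequality gives
\[
\sum_tE|\Delta\tilde\eta_t|\le C\big(w^{-1}\sqrt{T\varrho_T}+1+\rho\big)=o(\sqrt T).
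\]
Thus \eqref{eq:cond} holds, and the statistic in Theorem \ref{t:general} equals $\sqrt n\,\bar W(\hat\alpha^S-\alpha^*)$. The claims about $\bar W$ follow from the first display of this part, because $\Sigma_\eta^{-1/2}$ is smooth and positive definite on a compact set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fixed}]
Here $b_t$ and $e_t$ are computed from the agents' posterior, while $E$ refers to $\theta^*$. The signals are exogenous, so we may include all of them in every $\G_t$. Lemma \ref{l:ce} holds after every history. Lemmas \ref{l:avg} and \ref{l:visit} use only that lemma and the distribution of $y_{it}$ given $\G_t$, so they remain valid.

\underline{Part 1.} Consider one market, and let $z_t$ be as in Lemma \ref{l:post}. By Lemma \ref{l:ce} and the first identity in \eqref{eq:orth},
\[
E[\psi(y_{it})|\G_t]=D(x_{it})(b_t-\theta^*)+O(|b_t-\theta^*|^2+e_t),
\]
where $D(x)$ is defined as $D$ but conditionally on $x$. Use Lemma \ref{l:post} to replace $b_t-\theta^*$ by $z_t$, and then Lemma \ref{l:avg}(b) to replace $D(x_{it})$ by $D$. With $\psi_{it}^\circ\equiv\psi(y_{it})-E[\psi(y_{it})|\G_t]$, this gives
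\[
\sum_{i,t}\psi(y_{it})=\sum_{i,t}\psi^\circ_{it}+ND\sum_tz_t+O_{L^1}(\sqrt N\log T).
\]
After summing over markets and dividing by $\sqrt n$, the error is $O_{L^1}(\sqrt{M/T}\log T)=o_p(1)$.

The bounds that precede \eqref{eq:delta} hold in each market, with $NT$ for $n$ and $\rho=0$, by Lemma \ref{l:post}. They pass to the average over markets. So $\sqrt n$ times the remainder in \eqref{eq:delta} is $O_p(\sqrt{M/T})$. Let $A_n$ and $B_n$ be the sums over markets of $n^{-1/2}\sum_{i,t}\psi^\circ_{it}$ and $n^{-1/2}N\sum_tz_t$. We have shown that
\[
\sqrt n(\hat\gamma-\gamma(\eta^*))=A_n+DB_n+o_p(1),\qquad\sqrt n(\bar b-\theta^*)=B_n+o_p(1).
\]

\underline{Part 2.} In each market, $N\sum_tz_t$ is a linear function of the centered signals plus
\[
\sum_{j=0}^{T-1}\sum_iL_js(y_{ij}),\qquad L_j\equiv N\sum_{t=j+1}^TH_t^{-1}.
\]
Both $\max_j|L_j|$ and $\sum_j|\Delta L_j|$ are $O(\log T)$. Order the observations by market, date, and agent. Then $(A_n,B_n)$ is a centered Gaussian vector determined by the signals plus a martingale with increments $O(n^{-1/2}\log T)$.

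Apply Lemma \ref{l:avg}(b) with the nonrandom sequences formed by $1$, the entries of $L_j$, and their products. It shows that the conditional covariances of this martingale sum to within $O_{L^1}(T^{-1/2}\log^2T)$ of the covariance it would have if the $y_{ij}$ were i.i.d.\ from $\Pi_{\eta^*}$ and independent of the signals. (Date $0$ contributes $O(T^{-1}\log^2T)$ in either case.)

In that i.i.d.\ benchmark, $\mathrm{Cov}(z_j,z_t)=H_t^{-1}$ for $j\le t$. Hence $\mathrm{Var}(A_n)=\Sigma$ and
\[
\mathrm{Cov}(A_n,B_n)=E[\psi s']\,\frac NT\sum_t(t-1)H_t^{-1},\qquad
\mathrm{Var}(B_n)=\frac NT\sum_t(2t-1)H_t^{-1}.
\]
These converge to $E[\psi s']\Xi$ and $2\Xi$, because $(N/T)\sum_tH_t^{-1}=O(T^{-1}\log T)$. In particular, the covariances of the Gaussian and martingale parts are bounded. Along any subsequence on which both converge, Theorem \ref{t:clt}(b) and the observation after it give joint normality of $(A_n,B_n)$ with the stated limiting covariance. The whole sequence therefore converges.

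Differentiating $G(\Pi(m_{\eta^*},\eta))=\gamma(\eta)$ in $\theta$ gives $E[\psi s']=\Gamma-D$. The limiting variance of $A_n+DB_n$ is thus
\[
\Sigma+(\Gamma-D)\Xi D'+D\Xi(\Gamma-D)'+2D\Xi D'=\Sigma+\Gamma\Xi D'+D\Xi\Gamma'.
\]

\underline{Part 3.} For (b), put $\Omega\equiv\I^{1/2}\Xi\I^{1/2}$, $v_1\equiv\I^{-1/2}D'$, $v_2\equiv\I^{-1/2}\Gamma'$, and $\Upsilon\equiv v_1v_2'+v_2v_1'$. The variance is $\Sigma+\mathrm{tr}(\Omega\Upsilon)$, with $0\preceq\Omega\preceq I$. Every orthogonal projection $\Omega$ is attained, by taking $\Lambda_t=n^2\I^{1/2}(I-\Omega)\I^{1/2}$ for $t\ge1$. So the variance is constant if and only if $\Upsilon=0$, which means $v_1=0$ or $v_2=0$. The largest value of $\mathrm{tr}(\Omega\Upsilon)$ is attained by projecting on the positive eigenspace of $\Upsilon$. It equals the sum of the positive eigenvalues, which is $v_1'v_2+|v_1||v_2|$.
\end{proof}

\subsection{Proofs of lemmas}\label{sec:lemmas}

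\begin{proof}[Proof of Lemma \ref{l:smooth}]
For $\beta<1$, the pair $g=(1-\beta)V_\eta(x^0)$ and $v=V_\eta-V_\eta(x^0)$ solves
\begin{equation}\label{eq:bell}
g+v(x)=\mathcal S\Big(u_\alpha(x,\cdot)+\beta\sum_{x'}f_\theta(x'|x,\cdot)v(x')\Big),\qquad v(x^0)=0 .
\end{equation}
We have $|V_\eta|\le C/(1-\beta)$. From $x$, uniformly random actions reach any $\tilde x$ at a time $\tau$ with $E\tau\le C$. Since $1-\beta^\tau\le(1-\beta)\tau$, it follows that $V_\eta(x)\ge V_\eta(\tilde x)-C$. Thus $(g,v)$ is bounded, and a limit point solves \eqref{eq:bell} at $\beta=1$.

For an irreducible stochastic matrix $F$ and $\beta\in[0,1]$, the system $g\mathbf 1+(I-\beta F)v=0$, $v(x^0)=0$ has only the zero solution. The linearization of \eqref{eq:bell} has this form, since $\nabla\mathcal S>0$. So does the equation satisfied by the difference of two solutions, by the mean value theorem. The solution is therefore unique, and smooth by the implicit function theorem. Compactness gives $P_\eta\ge c$.
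\end{proof}

\begin{proof}[Proof of Lemma \ref{l:ce}]
Case (a) is immediate. In the other cases, write $x=x_{it}$ and $b=b_t$. Let $q(a)$ be $u_{\alpha^*}(x,a)$ plus the discounted optimal continuation payoff after $a$, given $\F_t$. This does not depend on $\epsilon_{it}$, so $p_{it}=\nabla\mathcal S(q)$. The map $\nabla\mathcal S$ is unchanged by common shifts, and it is Lipschitz and bounded below on bounded sets. As $e_t\le C$, it suffices to prove that
\begin{equation}\label{eq:q}
q(a)-q(\tilde a)=Q_b(x,a)-Q_b(x,\tilde a)+O(e_t)\qquad\text{for all }a,\tilde a.
\end{equation}
Let $\sigma_b$ be the stationary rule that is optimal at parameter $b$. By Taylor's theorem, any smooth function $k$ satisfies
\begin{equation}\label{eq:taylor}
E[k(\vartheta_t)|\F_t]=k(b)+O(e_t).
\end{equation}

\underline{Case (b).} Given $\vartheta$, the agent's payoffs and transitions are unaffected by other agents and by signals. So $q(a)$ is at most the expected value of taking $a$ and then being told $\vartheta$. It is at least the expected value of taking $a$ and then following $\sigma_b$ forever.

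In both comparison problems, replace the path by the constant $\vartheta_t$. Iterating the Bellman equation in the first, and the policy evaluation equation in the second, shows that each value changes by at most
\[
C\sum_{k\ge1}\bar\beta^k|\vartheta_{t+k}-\vartheta_t|\le C\sum_{k\ge0}\bar\beta^k|\Delta\vartheta_{t+k}| .
\]
The two resulting values are smooth functions of $\vartheta_t$, with second derivatives bounded uniformly in $b$ and $\beta\le\bar\beta$. Both equal $Q_b(x,a)+\beta V_b(x^0)$ at $\vartheta_t=b$. Now \eqref{eq:taylor} gives \eqref{eq:q}.

\underline{Case (c).} Write $\theta$ for the constant value of $\vartheta$, and define the regret at date $j$ by
\[
R_j\equiv\max_{a'}\{Q_\theta(x_j,a')+\epsilon_j(a')\}-Q_\theta(x_j,a_j)-\epsilon_j(a_j)\ge0 .
\]
Telescoping the Bellman equation for $V_\theta$ shows that
\[
q(a)=E[Q_\theta(x,a)+\beta V_\theta(x^0)|\F_t]-\mathcal R(a),
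\]
where $\mathcal R(a)$ is the smallest value of $E[\sum_{k\ge1}\beta^kR_{t+k}|\F_t]$ over continuation strategies after $a$. By \eqref{eq:taylor}, Lemma \ref{l:smooth}, and symmetry, it is enough to show that $\mathcal R(\tilde a)\le\mathcal R(a)+Ce_t$.

After $\tilde a$, let the agent follow $\sigma_b$ until the first date $\tau>t$ at which $(x_\tau,a_\tau)=(x,a)$. From then on she uses the optimal continuation after $a$, as though $\tau$ were date $t$. She ignores the transitions made between $t$ and $\tau$, and at date $\tau+k$ she feeds that strategy the signal of date $t+k$, which she has already received.

Given $\theta$ and $\F_t$, the signals are independent of her shocks and transitions. The process after $\tau$ therefore has the distribution it would have had after taking $a$ at date $t$. Regret is nonnegative and is now discounted further, so this phase costs at most $\mathcal R(a)$. At each date in $(t,\tau]$, expected regret given $\theta$ and the past is
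\[
\mathcal S(Q_\theta)-\mathcal S(Q_b)-\nabla\mathcal S(Q_b)'(Q_\theta-Q_b)\le C|\theta-b|^2,
\]
where the $Q$'s are evaluated at the current state. Since $P_b\ge c$, we have $E[\tau-t|\theta,\F_t]\le C$. The first phase thus costs at most $Ce_t$. By Lemma \ref{l:smooth}, no constant depends on $\beta$.
\end{proof}

The next lemma uses the Poisson equation, as is customary in stochastic approximation (Benveniste, M\'etivier, and Priouret, 1990).

\begin{lemma}\label{l:avg}
Let $z_t$ be $\G_t$-measurable and square integrable. In each part below, $U$ denotes a variable with $E|U|^2\le CN\sum_tE|z_t|^2$.
\begin{enumerate}[(a)]
\item Let $k_\theta(x)$ be smooth in $\theta$, with $m_\theta k_\theta=0$. There are bounded $\F_t$-measurable functions $h_t$ such that
\begin{align*}
\sum_{i,t}k_{b_t}(x_{it})z_t={}&\sum_{i,t}h_t(x_{i,t+1})\Delta z_t+U\\
&+N\cdot O\Big(|z_1|+|z_{T+1}|+\sum_td_t(|z_t|+|z_{t+1}|)\Big).
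\end{align*}
\item For a fixed function $k$ on $X$ and $\theta=\vartheta_1$,
\[
\sum_{i,t}\{k(x_{it})-m_\theta k\}z_t=U+N\cdot O\Big(|z_1|+\sum_t|\Delta z_t|+\sum_t(d_t+|b_t-\theta|)|z_t|\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h_\theta\equiv(I-F_\theta+\mathbf 1m_\theta)^{-1}k_\theta$ is smooth in $\theta$ and satisfies $k_\theta=h_\theta-F_\theta h_\theta$. With $h_t\equiv h_{b_t}$,
\[
k_{b_t}(x_{it})=h_t(x_{it})-E[h_t(x_{i,t+1})|\G_t]+O(d_t).
\]
Let $U\equiv\sum_{i,t}\{h_t(x_{i,t+1})-E[h_t(x_{i,t+1})|\G_t]\}z_t$, whose terms are orthogonal. For each $i$, the remaining sum $\sum_t\{h_t(x_{it})-h_t(x_{i,t+1})\}z_t$ equals
\[
h_1(x_{i1})z_1-h_{T+1}(x_{i,T+1})z_{T+1}+\sum_th_t(x_{i,t+1})\Delta z_t+\sum_t(h_{t+1}-h_t)(x_{i,t+1})z_{t+1}.
\]
Since $h_{t+1}-h_t=O(d_t)$, part (a) follows. For (b), apply (a) to $k-m_{b_t}k$ and use $m_{b_t}k-m_\theta k=O(|b_t-\theta|)$ and $d_t\le C$.
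\end{proof}

\begin{lemma}\label{l:visit}
In any given $\ell\ge|X|$ consecutive dates, every pair $(x,a)$ is observed at least $cN\ell$ times, except with probability $Ce^{-cN\ell}$.
\end{lemma}

\begin{proof}
Fix $(x,a)$ and divide the dates into blocks of length $|X|$. At the start of a block, assign to each agent a shortest feasible path to $x$, followed by the action $a$. By Lemma \ref{l:ce}, the agents who are still on their paths take the next step with probability at least some $c_0>0$, independently given the past. The number who finish therefore stochastically dominates a binomial variable with parameters $(N,c_0^{|X|})$, given the earlier blocks. The total dominates a binomial variable with parameters $(N\lfloor\ell/|X|\rfloor,c_0^{|X|})$, and the Chernoff bound applies.
\end{proof}

\begin{lemma}\label{l:post}
In one market of Section \ref{sec:fixed}, let $Z_t$ be the sum of the signals up to $t$ minus $\Lambda_t\theta^*$. Let $S_j\equiv\sum_is(y_{ij})$ and $z_t\equiv H_t^{-1}(Z_t+\sum_{j=0}^{t-1}S_j)$. Then
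\begin{gather*}
E\big[|b_t-\theta^*|^2+e_t+d_t^2+|z_t|^2\big]\le\frac C{Nt},\\
E|b_t-\theta^*-z_t|\le\frac C{t\sqrt N},\qquad\sum_tE|\Delta z_t|\le\frac{C\log T}{\sqrt N}.
\end{gather*}
\end{lemma}

\begin{proof}
\underline{Part 1.} The increments of $Z_t$ and the $S_j$ are mutually orthogonal, and $\mathrm{Var}(S_j)\preceq CN\I$. If this variance were exactly $N\I$, then $z_t$ and $\Delta z_t$ would have variances $H_t^{-1}$ and $H_t^{-1}-H_{t+1}^{-1}$. Their actual variances are at most $C$ times these. Hence $E|z_t|^2\le C/(Nt)$, and the Cauchy--Schwarz inequality gives $\sum_{2^k\le t<2^{k+1}}E|\Delta z_t|\le C/\sqrt N$. Summing over $k$ proves the last claim.

\underline{Part 2.} Fix $t$. Let $\nu$ denote counts before $t$, and $\mu(y)\equiv\nu(y)-\nu(x,a)f_{\theta^*}(x'|x,a)$. By the Azuma--Hoeffding inequality, every moment of
\[
\xi\equiv1+(Nt)^{-1/2}|\mu|+|H_t^{-1/2}Z_t|+N^{-1/2}\Big|\sum_{j<0}S_j\Big|
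\]
is bounded. We work on the event $\min\nu(x,a)\ge cNt$. By Lemma \ref{l:visit}, Part 1, and the boundedness of $\Theta_f$, its complement contributes at most $Ce^{-cNt}$ to the expectations.

Put $\delta\equiv\theta-\theta^*$ and $h\equiv H_t^{1/2}\delta$, so that $|\delta|\le C|h|/\sqrt{Nt}$. The range $\mathcal H$ of $h$ contains the ball of radius $c\sqrt t$ around zero. If $\pi$ is the prior density, the posterior density of $h$ is proportional to $e^{\Phi_1}$, where
\[
\Phi_1(h)\equiv\log\frac{\pi(\theta)}{\pi(\theta^*)}+\delta'Z_t-\frac12\delta'\Lambda_t\delta
-\sum_{x,a}\nu(x,a)\mathrm{KL}_{x,a}(\theta)+\sum_y\mu(y)\log\frac{f_\theta}{f_{\theta^*}}(y)
\]
and $\mathrm{KL}_{x,a}(\theta)\equiv\sum_{x'}f_{\theta^*}\log(f_{\theta^*}/f_\theta)$. By Assumption \ref{a:id} and Pinsker's inequality, the sum involving $\mathrm{KL}$ lies between $cNt|\delta|^2$ and $CNt|\delta|^2$.

Let $\zeta\equiv H_t^{1/2}z_t$. Since $\sum_y\mu(y)s(y)=\sum_{j<t}S_j$, we have $|\zeta|\le C\xi$. Define $\Phi_0(h)\equiv h'\zeta-|h|^2/2$ and $\Phi_\lambda\equiv(1-\lambda)\Phi_0+\lambda\Phi_1$. For $\lambda\in[0,1]$ and $h\in\mathcal H$,
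\[
-C|h|^2-C\xi|h|\le\Phi_\lambda(h)\le-c|h|^2+C\xi|h| .
\]
Thus $\int_{\mathcal H}e^{\Phi_\lambda}\ge ce^{-C\xi}$, and the normalized density is at most $Ce^{-c|h|^2}$ on $|h|\ge C_2\xi$ for a large $C_2$. Writing $E_\lambda$ for expectation under this density, we get $E_\lambda|h|^k\le C_k\xi^k$ for every $k$. With $\lambda=1$ and $k=2$, this gives $|b_t-\theta^*|^2+e_t\le C\xi^2/(Nt)$. The first claim follows.

\underline{Part 3.} Let $\chi\equiv\sqrt t\,\max_{x,a}|\nu(x,a)/(Nt)-m_{\theta^*}(x)P_{\theta^*}(a|x)|$. Center the action indicators given $\G_j$, and apply Lemma \ref{l:avg}(b) up to date $t-1$ with $z_j=1$. Together with the first claim and Minkowski's inequality, this bounds the $L^2$ norm of $\nu(x,a)-Nt\,m_{\theta^*}(x)P_{\theta^*}(a|x)$ by $C(\sqrt{Nt}+N)$. Hence $E\chi^2\le C$.

Expand $\mathrm{KL}_{x,a}$ to second order and $\log(f_\theta/f_{\theta^*})$ to first order, and use the Lipschitz property of $\log\pi$. This gives
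\[
|\Phi_1(h)-\Phi_0(h)|\le Ct^{-1/2}(\xi+\chi)(1+|h|)^3 .
\]
Since $\partial E_\lambda h/\partial\lambda=\mathrm{Cov}_\lambda(h,\Phi_1-\Phi_0)$, it follows that $|E_1h-E_0h|\le Ct^{-1/2}(\xi+\chi)\xi^4$.

Finally, $E_0h$ is the mean of $\mathcal N(\zeta,I)$ restricted to $\mathcal H$. If $|\zeta|$ is at most half the radius $c\sqrt t$, the Gaussian tail bound gives $|E_0h-\zeta|\le Ct^{-1/2}$. Otherwise $|E_0h-\zeta|\le C\xi\le Ct^{-1/2}\xi^2$. As $b_t-\theta^*-z_t=H_t^{-1/2}(E_1h-\zeta)$, taking expectations proves the second claim.
\end{proof}

\subsection{Review of results on martingales}

Part (a) below follows from McLeish (1974, Theorem 2.3), and part (b) from Hall and Heyde (1980, Corollary 3.1) with a constant limiting variance.

\begin{theorem}\label{t:clt}
Let $(Y_{nj})_j$ be a square integrable martingale difference array and let $\sigma^2$ be a constant. Then $\sum_jY_{nj}\dto\mathcal N(0,\sigma^2)$ under either of the following conditions.
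\begin{enumerate}[(a)]
\item $E\max_jY_{nj}^2\to0$ and $\sum_jY_{nj}^2\to\sigma^2$ in probability.
\item $\max_j|Y_{nj}|$ is bounded by constants that tend to zero, and the sum of the conditional variances tends to $\sigma^2$ in probability.
\end{enumerate}
\end{theorem}

The hypotheses are preserved when the probability measure is multiplied by uniformly bounded densities that are measurable with respect to the initial $\sigma$-field. The sum is therefore asymptotically independent of any random vector that is measurable with respect to that $\sigma$-field.

\section*{References}
{\small
\begin{description}
\item[] Aguirregabiria, V. and P. Mira (2002): ``Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models,'' \emph{Econometrica}, 70.
\item[] An, Y., Y. Hu, and R. Xiao (2021): ``Dynamic decisions under subjective expectations: A structural analysis,'' \emph{Journal of Econometrics}, 222.
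\item[] Armstrong, T. B. and M. Koles\'ar (2021): ``Sensitivity analysis using approximate moment condition models,'' \emph{Quantitative Economics}, 12.
\item[] Baby, D. and Y.-X. Wang (2019): ``Online forecasting of total-variation-bounded sequences,'' \emph{Advances in Neural Information Processing Systems}, 32.
\item[] Benveniste, A., M. M\'etivier, and P. Priouret (1990): \emph{Adaptive Algorithms and Stochastic Approximations}, Springer.
\item[] Bonhomme, S. and M. Weidner (2022): ``Minimizing sensitivity to model misspecification,'' \emph{Quantitative Economics}, 13.
\item[] Bossaerts, P. (1995): ``The econometrics of learning in financial markets,'' \emph{Econometric Theory}, 11.
\item[] Brown, R. L., J. Durbin, and J. M. Evans (1975): ``Techniques for testing the constancy of regression relationships over time,'' \emph{Journal of the Royal Statistical Society B}, 37.
\item[] Bugni, F. A. and T. Ura (2019): ``Inference in dynamic discrete choice problems under local misspecification,'' \emph{Quantitative Economics}, 10; arXiv:1603.07987.
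\item[] Chen, E. (2025): ``Robust structural estimation under misspecified latent-state dynamics,'' arXiv:2510.22347.
\item[] Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. K. Newey, and J. M. Robins (2022): ``Locally robust semiparametric estimation,'' \emph{Econometrica}, 90.
\item[] Christensen, T. and B. Connault (2023): ``Counterfactual sensitivity and robustness,'' \emph{Econometrica}, 91.
\item[] Cogley, T. and T. J. Sargent (2008): ``Anticipated utility and rational expectations as approximations of Bayesian decision making,'' \emph{International Economic Review}, 49.
\item[] Hall, P. and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its Application}, Academic Press.
\item[] Hansen, L. P. and K. J. Singleton (1982): ``Generalized instrumental variables estimation of nonlinear rational expectations models,'' \emph{Econometrica}, 50.
\item[] Hotz, V. J. and R. A. Miller (1993): ``Conditional choice probabilities and the estimation of dynamic models,'' \emph{Review of Economic Studies}, 60.
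\item[] Hutter, M. (2002): ``Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures,'' arXiv:cs/0204040.
\item[] Kalouptsidi, M., P. T. Scott, and E. Souza-Rodrigues (2021): ``Linear IV regression estimators for structural dynamic discrete choice models,'' \emph{Journal of Econometrics}, 222.
\item[] Kreps, D. M. (1998): ``Anticipated utility and dynamic choice,'' in \emph{Frontiers of Research in Economic Theory}, Cambridge University Press.
\item[] Lepski, O. V. (1990): ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory of Probability and Its Applications}, 35.
\item[] Lewellen, J. and J. Shanken (2002): ``Learning, asset-pricing tests, and market efficiency,'' \emph{Journal of Finance}, 57.
\item[] Luedtke, A. R. and M. J. van der Laan (2016): ``Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy,'' \emph{Annals of Statistics}, 44.
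\item[] Manski, C. F. (2004): ``Measuring expectations,'' \emph{Econometrica}, 72.
\item[] McLeish, D. L. (1974): ``Dependent central limit theorems and invariance principles,'' \emph{Annals of Probability}, 2.
\item[] Pesendorfer, M. and P. Schmidt-Dengler (2008): ``Asymptotic least squares estimators for dynamic games,'' \emph{Review of Economic Studies}, 75.
\item[] Rust, J. (1987): ``Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher,'' \emph{Econometrica}, 55.
\end{description}}

\end{document}
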